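# How Many Logarithms Does the $\mathbb{SL}(n)$ Distance Need? Dimension-Free Bounds, Sharp for $1<p\le2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) learn representations in $\mathrm{SL}(n)$ with a left invariant Schatten-$p$ metric. They replace its intrinsic distance by the norm of one matrix logarithm, prove a local error bound, and test numerically a refinement that uses $K$ logarithms. We study how accurate this refinement can be, in the worst case over all dimensions and all pairs of matrices. For $1<p\le2$ and $K\ge2$, the relative error is $\Theta(K^{-2(p-1)})$, with constants depending only on $p$. The constant in the lower bound is absolute, so some fixed accuracy is out of reach of every $K$ as $p\to1$. For $2<p<\infty$, we place the error between $c_pK^{-2}$ and $CK^{-(p-1)/(2p-1)}$ and leave the exact exponent open. For every $1<p<\infty$, the logarithms of the two polar factors give a globally defined closed form within a factor $4$ of the distance. The local error of a single logarithm has exactly third order.

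## 1 Introduction

A representation space is useful only if its distances can be evaluated. Li et al. (2026) propose the space $\mathbb{SL}_p(n)$, whose intrinsic distance $d_p$ is defined by optimizing over paths. For training they use the semidistance
$$D(A,B)=\|\log(A^{-1}B)\|_p,$$
and their Appendix B shows that $0\le D-d_p\le CD^2$ for nearby pairs.

This substitute has two limitations. The principal logarithm need not exist, and when it does, $D$ can be exponentially larger than $d_p$. Li et al. examine paths made of $K$ exponential segments, and they name globally robust distances as a direction for future work. Their local bound gives such paths a relative error $O(d_p/K)$ once $K$ is large compared with $d_p$. That guarantee deteriorates as the points move apart. This raises the question studied here: *can a bounded number of logarithms approximate the intrinsic distance for all pairs in all dimensions, and how many are needed?*

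We show that a bounded number suffices for each fixed $p\in(1,\infty)$. For $1<p\le2$, relative accuracy $\varepsilon$ takes $\Theta_p(\varepsilon^{-1/(2p-2)})$ logarithms.

The dependence on $p$ comes from an interaction between stretching and rotation. When $p<2$, a path that stretches one direction by $e^L$ can reverse about $L^{2-p}$ other directions for less than it costs to rotate them directly. It does so by turning the stretched direction through each of them in succession. A path with far fewer than $L$ exponential segments cannot obtain this saving. Our upper bound shows that no other obstruction is worse.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Piecewise-Exponential Distances

### 2.1 Setting

Matrices are real unless stated otherwise. We write $\|\cdot\|_p$ for the Schatten norm, with $1<p<\infty$ and $q=p/(p-1)$. A path $\gamma$ has *velocity* $v=\gamma^{-1}\dot\gamma$ and length $\int\|v\|_p$. The distance $d_p$ is the infimum of lengths of paths in $\mathrm{SL}(n)$. Following Li et al., let
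$$\widehat d_p^{(K)}(A,B)=\inf\Big\{\sum_{j=1}^K D(G_{j-1},G_j):\ G_0=A,\ G_K=B,\ G_j\in\mathrm{SL}(n)\Big\},$$
where $D=\infty$ if the principal logarithm does not exist.

**Definition 2.1 (Approximation ratio).**
$$\rho_K(p)=\sup_{n\ge2}\ \sup_{A\ne B\in\mathrm{SL}(n)}\frac{\widehat d_p^{(K)}(A,B)}{d_p(A,B)}.$$

This ratio is at least $1$ and is nonincreasing in $K$.

### 2.2 A Global Closed Form

Every matrix with positive determinant has a *polar form* $e^Se^\Theta$, where $S$ is symmetric, $\Theta$ is skew-symmetric and $\|\Theta\|_\infty\le\pi$.

**Theorem 2.2 (Two logarithms).** *Let $1<p<\infty$ and $A,B\in\mathrm{SL}(n)$, and let $A^{-1}B$ have polar form $e^Se^\Theta$. Then*
$$d_p(A,B)\le\widehat d_p^{(2)}(A,B)\le\|S\|_p+\|\Theta\|_p\le4\,d_p(A,B).$$

*Proof.* See Appendix B.2. ∎

Thus $\rho_2(p)\le4$. In contrast, $D(I,I+tE_{12})=t$ while $d_p(I,I+tE_{12})=O(\log t)$ as $t\to\infty$. Hence $\rho_1(p)=\infty$, even on the domain of the logarithm.

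### 2.3 The Limit of Path Refinement

**Theorem 2.3 (Lower bound).** *There are an absolute constant $c>0$ and constants $c_p>0$ such that, for all $K\ge1$,*
$$\rho_K(p)\ge1+cK^{-2(p-1)}\quad(1<p\le2),\qquad \rho_K(p)\ge1+c_pK^{-2}\quad(2<p<\infty).$$
*These bounds hold even if the segments may use arbitrary real logarithms.*

*Proof.* See Appendix B.3. ∎

In particular, $\sup_{p>1}\rho_K(p)\ge1+c$ for every $K$. For a fixed $p$, refinement does converge uniformly.

**Theorem 2.4 (Uniform convergence).** *There is an absolute constant $C$ such that $\rho_K(p)\le1+CK^{-(p-1)/(2p-1)}$ for all $1<p<\infty$ and $K\ge2$.*

*Proof.* See Appendix B.4. ∎

**Theorem 2.5 (Matching upper bound).** *For $1<p\le2$, there is $C_p$ such that $\rho_K(p)\le1+C_pK^{-2(p-1)}$ for all $K\ge2$.*

*Proof.* See Appendix B.5. ∎

The results on $\rho_K(p)-1$ for $K\ge2$ are as follows.

| Range | Lower bound | Upper bound | Orders match |
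|---|---|---|---|
| $1<p\le2$ | $cK^{-2(p-1)}$ | $C_pK^{-2(p-1)}$ | Yes |
| $2<p<\infty$ | $c_pK^{-2}$ | $CK^{-(p-1)/(2p-1)}$ | No |

### 2.4 Local Accuracy of One Logarithm

The local bound of Li et al. can be improved by exactly one order.

**Proposition 2.6 (Third-order accuracy).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $1<p<\infty$, every pair with $d_p\le c$ satisfies $D-d_p\le Cq\,d_p^3$. For each such $n$ and $p$, the exponent $3$ is optimal.*

*Proof.* See Appendix B.6. ∎

## 3 Comparison with Reported Experiments

We run no new experiments. On embeddings in $\mathbb{SL}_2(4)$, Li et al. report the mean gap between $K$ segments and a reference with eight segments. Their values scale as follows.

| $K$ | Reported gap | Gap$/(K^{-1}-8^{-1})$ | Gap$/(K^{-2}-8^{-2})$ |
|---|---|---|---|
| 1 | 0.02182 | 0.0249 | 0.0222 |
| 2 | 0.00494 | 0.0132 | 0.0211 |
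| 4 | 0.00098 | 0.0078 | 0.0209 |

The last column is nearly constant, consistent with the order $K^{-2}$ at $p=2$. This is only an illustration, since the theorems concern the worst case.

## 4 Conclusion

For fixed $p\in(1,\infty)$, the number of logarithms needed to approximate $d_p$ can be bounded independently of the dimension and of the distance between the points. Two give a factor $4$. For $1<p\le2$, further refinement converges at the exact order $K^{-2(p-1)}$, so the choice of $p$ determines how efficiently logarithms can describe the geometry.

# Appendix

## A Related Work and Discussion

### A.1 Related Work

**Invariant distances on matrix groups.** The closest work is Li et al. (2026), which defines $\widehat d_p^{(K)}$. Andruchow et al. (2011) derive the geodesic equation on the general linear group for even $p$, and observe that the skew part of the momentum is conserved. Lemma B.3 adapts their computation. Martin and Neff (2014) treat the Riemannian case. The bound on the positive polar factor in Lemma B.1 is known: see Neff et al. (2015) for $p=2$ and Larotonda (2018) for symmetric norms.

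**Logarithms of path endpoints.** Estimates for the Magnus expansion compare one logarithm with the length of a short path. Lakos (2019) studies this in the operator norm, for lengths below $\pi$. Proposition 2.6 is a local Schatten-norm estimate of the same kind. Our main theorems concern paths of unbounded length, and we know of no earlier uniform estimates for $\rho_K$.

**Techniques.** The lower bound uses the familiar idea of generating rotations by holonomy. Controlling the nilpotent part of a matrix by its skew part, as in Lemma B.5, is the classical use of Macaev's theorem.

### A.2 Limitations and Future Directions

For $p>2$ the two exponents do not match. We expect $K^{-2}$ to be the true order but have not proved it. The constants are not optimized. Theorems 2.4 and 2.5 show that good intermediate points exist, and do not give an efficient way to find them.

## B Proofs of the Theoretical Results

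### B.1 Preliminaries

**Paths.** By left invariance, paths start at $I$. Orthogonal conjugation preserves all the distances above. We allow absolutely continuous paths, and statements about velocities hold almost everywhere. In a closed connected subgroup, shortest paths exist by the Hopf–Rinow theorem for length spaces. When run at constant speed on $[0,1]$, they minimize the energy $\int_0^1\|v\|_p^p$. We call these paths *minimizers*.

If $U(t)$ is orthogonal, then
$$b(t)U(t)\ \text{ has velocity }\ U^\top(b^{-1}\dot b+\dot UU^\top)U.\tag{1}$$

**Clipping.** Given a level $R$, let $v^\flat$ be obtained from $v$ by replacing each singular value $\sigma$ with $\min(\sigma,R)$. Put $v^\sharp=v-v^\flat$. On an interval of length $h$, let $G$ be the path with velocity $v^\flat$. The path with velocity $v$ is then $TG$, where $T$ has velocity $Gv^\sharp G^{-1}$. In every unitarily invariant norm,
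$$\|T^{-1}\dot T\|\le e^{2hR}\|v^\sharp\|.\tag{2}$$

**Notation.** Let $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, $|X|=(X^\top X)^{1/2}$ and $\Psi(X)=\|X\|_p^p$. The sum of the $k$ largest singular values is $\|X\|_{(k)}$. For a singular value decomposition $X=U\sigma V^\top$, put $J(X)=U\sigma^{p-1}V^\top$, so that $\nabla\Psi=pJ$. Define
$$\Gamma(X)=[X^\top,J(X)]=|X|^p-|X^\top|^p,$$
$$\mathcal B(X,Y)=\Psi(X)-\Psi(Y)-p\langle J(Y),X-Y\rangle\ge0.$$

**Quoted results.** We use Ky Fan dominance and the fact that pinching, which keeps only given diagonal blocks, contracts unitarily invariant norms (Bhatia, 1997). We also use the following.

- **(F1)** For $p\le2$, $\Psi(Y+Z)+\Psi(Y-Z)\le2\Psi(Y)+2\Psi(Z)$ (McCarthy, 1967). Hence $\mathcal B(Y+Z,Y)\le2\Psi(Z)$.
- **(F2)** For $1<s\le2$, $\|Y+Z\|_s^2+\|Y-Z\|_s^2\ge2\|Y\|_s^2+2(s-1)\|Z\|_s^2$. The reverse inequality holds for $2\le s<\infty$ (Ball et al., 1994).
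- **(F3)** For $1<s<\infty$, taking the strictly triangular part of a complex matrix is bounded in $\|\cdot\|_s$, with a bound depending only on $s$ (Macaev's theorem; Gohberg and Krein, 1970).
- **(F4)** Any symmetric gauge function of the principal angles is a metric on the Grassmannian (Qiu et al., 2005).

**Dilations.** Put $\widetilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Let $(x_i,\xi_i)$ and $(y_j,\eta_j)$ be orthonormal eigensystems of $\widetilde X$ and $\widetilde Y$. Expanding traces gives
$$\|f(\widetilde X)-f(\widetilde Y)\|_2^2=\sum_{i,j}\langle\xi_i,\eta_j\rangle^2\,(f(x_i)-f(y_j))^2.\tag{3}$$
Likewise $2\mathcal B(X,Y)=\sum\langle\xi_i,\eta_j\rangle^2\mathcal B(x_i,y_j)$. For $p\le2$ and $\|X\|_\infty,\|Y\|_\infty\le2R$, the corresponding scalar estimates therefore give
$$\mathcal B(X,Y)\ge c_pR^{p-2}\|X-Y\|_2^2,\qquad\|\Gamma(X)-\Gamma(Y)\|_2\le C_pR^{p-1}\|X-Y\|_2.\tag{4}$$

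### B.2 Polar Factors and Proof of the Closed Form

**Lemma B.1 (Polar factors of an endpoint).** *Suppose a path in $\mathrm{GL}^+(n)$ with velocity $v$ ends at the polar form $e^Se^\Theta$. In every unitarily invariant norm,*
$$\|S\|\le\int\|v\|,\qquad\|e^\Theta-I\|\le\|\Theta\|\le3\int\|v\|.$$

*Proof.* The logarithmic growth rate of $\|\wedge^k\gamma\|_\infty$ is at most the sum of the $k$ largest eigenvalues of $(v+v^\top)/2$, with equality for $k=n$. So the eigenvalues of $S$ are majorized by the integral of the ordered eigenvalues of $(v+v^\top)/2$. This gives the first bound.

Let $\delta(X,Y)$ be the distance (F4) between the graphs of $X$ and $Y$ in $\mathbb R^{2n}$, for the gauge function of the given norm. The sines of their principal angles are the singular values of
$$(I+XX^\top)^{-1/2}(Y-X)(I+Y^\top Y)^{-1/2}.$$
Both $(I+\gamma\gamma^\top)^{-1/2}\gamma$ and $(I+\gamma^\top\gamma)^{-1/2}$ are contractions. The graph of $\gamma$ therefore moves at speed at most $\|v\|$, and $\delta(I,e^Se^\Theta)\le\int\|v\|$.

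The same formula gives $\delta(I,e^\Theta)=\|\Theta\|/2$. The angles between the graphs of $e^Se^\Theta$ and $e^\Theta$ are $|\arctan e^{s_i}-\pi/4|\le|s_i|/2$, where $s_i$ are the eigenvalues of $S$. The triangle inequality yields $\|\Theta\|\le\|S\|+2\int\|v\|$.

Finally, a singular value $\theta$ of $\Theta$ corresponds to the singular value $2\sin(\theta/2)\le\theta$ of $e^\Theta-I$. ∎

The last observation also gives $\|\Theta\|\le\frac\pi2\|e^\Theta-I\|$.

*Proof of Theorem 2.2.* Use the two factors $e^Se^{\tau\Theta}$ and $e^{(1-\tau)\Theta}$. For small $\tau>0$ both have principal logarithms, which tend to $S$ and $\Theta$ as $\tau\to0$. This proves the middle inequality. The last inequality is Lemma B.1. ∎

### B.3 Proof of the Lower Bound

*Proof of Theorem 2.3.* For $L\ge1$ and positive integers $m,N$, let
$$A=\operatorname{diag}\big((-1)^me^L,\ -I_m,\ e^{-L/N}I_N\big)\in\mathrm{SL}(1+m+N).$$

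**A short path.** Let $S=\operatorname{diag}(L,0_m,-\frac LNI_N)$. Divide $[0,1]$ into $m$ equal intervals. On the $j$th, let $\dot UU^\top$ generate a half-turn in the plane of $e_1,e_{j+1}$. Then $e^{tS}U(t)$ ends at $A$. By (1), its speed is at most $LN^{-1/q}$ plus
$$\left\|\begin{pmatrix}L&\pi m\\-\pi m&0\end{pmatrix}\right\|_1=\sqrt{L^2+4\pi^2m^2}.$$
Since $2\pi^2<20$, we may fix $N$ so large that $d_p(I,A)\le L+20m^2/L$.

Now take any path $\gamma$ to $A$ with $K$ exponential segments. Run it at unit speed, and write its length as $\ell=L+\Delta$. We will choose $m\le L/5$ so that every such path satisfies
$$\Delta>40m^2/L.\tag{5}$$
This implies $\rho_K(p)\ge1+10m^2/L^2$.

**The stretched direction moves little.** Let $X$ be the piecewise constant velocity. Put
$$x=\frac{\gamma^\top e_1}{|\gamma^\top e_1|},\qquad a=x^\top Xx,\qquad g=1-a\ge0,\qquad f=|\dot x|,$$
and let $W$ be the compression of $X$ to $x^\perp$. Then $\dot x=X^\top x-ax$ and $\int a=L$, so $\int g=\Delta$. The bound $\|X\|_\infty\le1$ and pinching give
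$$f^2\le1-a^2\le2g,\qquad\|W\|_p^p\le1-|a|^p\le pg.\tag{6}$$

Within a segment $X$ is constant, and differentiation gives $\frac12(f^2)'=\dot x^\top W\dot x-af^2$. Hence
$$|(f^2)'|\le8g,\qquad f'\le(\|W\|_\infty-a)f.$$
Put $g_0=4^{-p}/p$. Where $g\le g_0$, we have $\|W\|_\infty\le1/4$ and $a\ge3/4$, so $f'+f/2\le0$. Elsewhere $f'+f/2\le5/2\le5g/(2g_0)$.

If $\Delta_j$ is the integral of $g$ over segment $j$, the values of $f$ at its two ends differ by at most $\sqrt{8\Delta_j}$. Integrating over each segment and applying Cauchy–Schwarz gives
$$T:=\int f\le6\sqrt{K\Delta}+5\Delta/g_0.\tag{7}$$

**The bound $K^{-2}$.** Take $m=1$ and $L=400K/g_0$. The vector $x$ travels from $e_1$ to $-e_1$, so $T\ge\pi$. If (5) failed, (7) would give $T<2$. Thus $\rho_K(p)\ge1+cg_0^2K^{-2}$ for every $p$, with $c$ absolute.

**The cost of many reversals.** Now let $p\le2$, so that $g_0\ge1/32$, and let $m$ be even. Define a new orthogonal path by $\dot U=U(x\dot x^\top-\dot xx^\top)$. Then $Ux=e_1$ throughout. Since $x$ ends at $e_1$, the path $U$ ends at a matrix $1\oplus U_0$. We have $\|U_0-I\|_1\le2T$ and $\|U_0-I\|_\infty\le2$, so $\|U_0-I\|_p\le2T^{1/p}$.

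The matrix $\gamma U^\top$ is block lower triangular. The lower right block of $\dot UU^\top$ vanishes, so by (1) the lower right block of $\gamma U^\top$ has speed $\|W\|_p$. The endpoint of this block has orthogonal polar factor $\operatorname{diag}(-I_m,I_N)U_0^\top$. Lemma B.1, Hölder's inequality and (6) give
$$2m^{1/p}-2T^{1/p}\le3\int\|W\|_p\le3\ell^{1/q}(p\Delta)^{1/p}.$$
Together with (7), this yields
$$m\le2T+9\ell^{p-1}\Delta\le12\sqrt{K\Delta}+320\Delta+9\ell^{p-1}\Delta.\tag{8}$$

Set $L=10^5K$. Suppose first that $10^{-5}L^{2-p}\ge2$, and let $m$ be the largest even integer not exceeding this number. If (5) failed, then $\ell\le2L$, and (8) would give
$$m\le12m\sqrt{40K/L}+338\cdot40\,m^2L^{p-2}\le0.24m+0.14m,$$
a contradiction. Hence $\rho_K(p)-1\ge10m^2/L^2\ge cK^{2-2p}$, with $c$ absolute.

Otherwise $K^{2-p}<2\cdot10^5$, so $K^{2-2p}\le4\cdot10^{10}K^{-2}$. The bound obtained with $m=1$ then suffices. ∎

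### B.4 Perturbation of the Logarithm and Proof of Uniform Convergence

In this subsection all constants are absolute. The next lemma allows a segment to stretch by an arbitrarily large amount.

**Lemma B.2 (Multiplicative perturbation).** *Let $S$ be symmetric, and let $Z$ be complex with $\|Z\|_\infty\le1/2$. Then $e^S(I+Z)$ has a principal logarithm. In every unitarily invariant norm,*
$$\|\log(e^S(I+Z))-S-\log(I+Z)\|\le12\|Z\|_\infty\|S\|.$$

*Proof.* For $t\ge0$, let $F_t=e^S(t+e^S)^{-1}$. The matrix $t+e^S(I+Z)=(t+e^S)(I+F_tZ)$ is invertible, so the principal logarithm exists. The resolvent formula for the logarithm gives
$$\log(e^S(I+Z))-S=\int_0^\infty\Phi(F_t)\,\frac{dt}t,\qquad\Phi(F)=(I+FZ)^{-1}FZ(I-F).$$
Subtract the same identity for $S=0$, in which $F_t$ becomes $F_t^0=(1+t)^{-1}I$. Changing one occurrence of $F$ at a time shows that
$$\|\Phi(F_t)-\Phi(F_t^0)\|\le6\|Z\|_\infty\|F_t-F_t^0\|.$$

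The eigenvalues of $(F_t-F_t^0)/t$ are $(1+t)^{-1}-(e^{s_i}+t)^{-1}$. This expression increases with $s_i$, and its modulus integrates to $|s_i|$. For every $t$, the $k$ largest moduli occur among the $k$ largest and the $k$ smallest $s_i$. Therefore
$$\int_0^\infty\|F_t-F_t^0\|_{(k)}\,\frac{dt}t\le2\|S\|_{(k)}.$$
Ky Fan dominance finishes the proof. ∎

*Proof of Theorem 2.4.* Let $h=1/K$, $R=K^{q/(q+1)}$ and $\eta=hR=R^{-1/q}$. By Theorem 2.2, we may assume $\eta\le1/4$. Take a minimizer to $A$ of length $L$, and clip its velocity at level $R$. Then
$$\|v^\flat\|_{(k)}+\|v^\sharp\|_{(k)}=\|v\|_{(k)},\qquad\|v^\sharp\|_1\le R^{1-p}L^p.$$

Divide $[0,1]$ into intervals $I_j$ of length $h$, and factor the increment over $I_j$ as $T_jG_j$, as in (2). Write $T_j=Q_je^{S_j}$ with $Q_j$ a rotation and $S_j$ symmetric. We have $\|G_j-I\|_\infty\le2\eta$ and $\|G_j-I\|_{(k)}\le e^\eta\int_{I_j}\|v^\flat\|_{(k)}$. By Lemmas B.1 and B.2, the trace-free matrix $X_j=\log(e^{S_j}G_j)$ satisfies
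$$\|X_j\|_{(k)}\le(1+C\eta)\int_{I_j}\|v\|_{(k)}\quad\text{for all }k.$$
Hence $\sum_j\|X_j\|_p\le(1+C\eta)L$.

In $A=\prod_jQ_je^{X_j}$, move all the $Q_j$ to the right. This conjugates each $X_j$ orthogonally and leaves a final rotation $e^\Theta$ with $\|\Theta\|_\infty\le\pi$. By Lemma B.1,
$$\|\Theta\|_1\le\tfrac\pi2\sum_j\|Q_j-I\|_1\le CR^{1-p}L^p,$$
so $\|\Theta\|_p\le C\eta L$. Two more segments $e^{\Theta/2}$ complete the path. Thus $\rho_{K+2}(p)\le1+CK^{-1/(q+1)}$, and $1/(q+1)=(p-1)/(2p-1)$. ∎

### B.5 Proof of the Matching Upper Bound

Throughout this subsection, $1<p\le2$ and constants depend only on $p$. We first separate the strongly stretched directions, leaving a rotation of low rank. We then bound the velocity in the remaining directions and discretize it. Finally, we spread the rotation over all segments.

For $n=r+m$, let $H\subset\mathrm{SL}(n)$ consist of the block diagonal matrices with a positive diagonal $r\times r$ block and a block in $\mathrm{GL}^+(m)$. Let $E_H(g)$ be the least energy of a path to $g$ within $H$. For a minimizer in $H$, write its velocity as $a\oplus v$ and its lower block as $G$. Put
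$$u=J(v)=w+\lambda I,\qquad\operatorname{tr}w=0,\qquad\kappa=(u-u^\top)/2.$$
Statements about the lower block are vacuous if $m=0$.

**Lemma B.3 (Bounded angular momentum).** *Along a minimizer in $H$, we have $w(t)=G^\top w(0)G^{-\top}$. The matrix $\kappa$ and the numbers $J(a_i)-\lambda$ are constant, and $\|\kappa\|_\infty\le2\pi$. Moreover,*
$$E_H(gQ)\le E_H(g)+C\|Q-I\|_1\qquad\big(g\in H,\ Q\in I_r\oplus\mathrm{SO}(m)\big).\tag{9}$$

*Proof.* Vary $\gamma$ to $\gamma e^{\tau\zeta(t)}$, where $\zeta$ takes values in the Lie algebra of $H$ and vanishes at the endpoints. Since $\Psi$ is $C^1$,
$$\int\big\langle J(a\oplus v),\ \dot\zeta+[a\oplus v,\zeta]\big\rangle=0.$$
Trace-free $\zeta$ in the lower block show that $w$ has a Lipschitz representative with $\dot w=[v^\top,w]=\Gamma(v)$. This gives the conjugation formula. Since $\Gamma(v)$ is symmetric, $\kappa$ is constant. Multiples of $E_{ii}\oplus(-I/m)$ show that $J(a_i)-\lambda$ is constant.

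For skew-symmetric $Z$ in the lower block, apply (1) and (F1) to the path $\gamma(t)e^{tZ}$:
$$E_H(ge^Z)\le E_H(g)+p\langle\kappa,Z\rangle+2\Psi(Z).$$
For orthonormal $x,y$, take $Z=\pm2\pi(xy^\top-yx^\top)$. Then $e^Z=I$, so $|x^\top\kappa y|\le(2\pi)^p/(\pi p)\le2\pi$. As $\kappa y\perp y$, this bounds $\|\kappa\|_\infty$. Taking instead $e^Z=Q$ with $\|Z\|_\infty\le\pi$ proves (9). ∎

**Lemma B.4 (Separating the large stretches).** *Let $L=d_p(I,A)>0$, $E=L^p$ and $M\ge1$. After an orthogonal conjugation of $A$, there are $r\le M^{-p}E$ and a factorization $A=ge^\Theta$ with the following properties.*

1. *$\Theta$ is skew-symmetric, has rank at most $2r$, and satisfies $\|\Theta\|_\infty\le\pi$.*
2. *$g\in H$, and its lower block $B$ satisfies $\|B^{\pm1}\|_\infty\le e^M$.*
3. *$E_H(g)\le(1+CM^{2-2p})E$.*

*Proof.* Conjugate so that $A=e^SQ$, with $Q$ a rotation and $S$ diagonal, and so that exactly the first $r$ entries of $S$ exceed $M$ in modulus. Lemma B.1 gives $rM^p\le E$.

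Factor a minimizer in $\mathrm{SL}(n)$ as $bU$, where $b$ is upper triangular with positive diagonal and $U$ is a rotation. Then $b(1)=e^S$ and $U(1)=Q$. Put $\xi=\dot UU^\top$ and $V=b^{-1}\dot b+\xi$, so that $\|V\|_p=L$ by (1).

Let $\mathcal P$ be the pinching to blocks of sizes $1,\dots,1,m$, and put $\delta=\|V-\mathcal PV\|_p$. Apply (F2) to $Y=(V+\mathcal PV)/2$ and $Z=(V-\mathcal PV)/2$, using $\|Y\|_p\ge\|\mathcal PV\|_p$. This gives $\|\mathcal PV\|_p^2\le L^2-\frac{p-1}2\delta^2$, and hence
$$\Psi(\mathcal PV)\le E-cL^{p-2}\delta^2.$$

Define $U_0$ by $\dot U_0U_0^\top=\mathcal P\xi$. Pinching is multiplicative on upper triangular matrices. Thus $(\mathcal Pb)U_0$ is a path in $H$ with speed $\|\mathcal PV\|_p$, ending at $e^SU_0(1)$.

The skew-symmetric matrix $\xi-\mathcal P\xi$ has rank at most $2r$. Its strictly lower part equals that of $V-\mathcal PV$. By (F3), its trace norm is at most $Cr^{1/q}\delta$. Differentiating $U_0^\top U$, we find that $Q'=U_0(1)^\top Q$ satisfies
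$$\|Q'-I\|_1\le Cr^{1/q}\int\delta.$$

Choose a rotation $e^\Theta$ of a subspace of dimension $\min(n,2r)$ that sends $Q'^\top e_i$ to $e_i$ for all $i\le r$. If $n\le2r$, take $Q'$ itself. Then $Q_1=Q'e^{-\Theta}$ lies in $I_r\oplus\mathrm{SO}(m)$, and $\|Q_1-I\|_1\le\|Q'-I\|_1+4r$.

Put $g=e^SU_0(1)Q_1$. Properties 1 and 2 hold, and (9) gives
$$E_H(g)\le E+\int\big(Cr^{1/q}\delta-cL^{p-2}\delta^2\big)+Cr\le E+Cr^{2/q}L^{2-p}+Cr.$$
Since $r\le(L/M)^p$ and $p\le2$, both error terms are at most $CM^{2-2p}E$. ∎

**Lemma B.5 (The remaining velocity).** *Let $M\ge1$, and let $g\in H$ have lower block $B$ with $\|B^{\pm1}\|_\infty\le e^M$. Put $E'=E_H(g)$. There is a constant $C_*\ge1$ such that clipping the lower velocity of a minimizer at $R=C_*M$ gives*
$$\|v^\sharp\|_p\le CM^{-2}E'^{1/p},\qquad\|J(v)-J(v^\flat)\|_q\le CM^{-2}E'^{1/q},\qquad\|\Gamma(v^\flat)\|_2^2\le CR^{2-p}E'.$$

*Proof.* Put $\Lambda=M^{p-1}$. The complex Schur form of $w(t)$ is $\Omega+N(t)$, where $\Omega$ is a constant diagonal matrix and $N(t)$ is strictly upper triangular. In the Schur basis, $N$ is twice the strictly upper part of $\kappa$. By (F3),
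$$\|N\|_s\le C_s\|\kappa\|_s\qquad(1<s<\infty).\tag{10}$$

*The size of $w$.* Let $g=e^{S_0}\oplus e^{S_1}e^{\Theta_1}$ be the polar form. The path $e^{tS_0}\oplus e^{tS_1}e^{t\Theta_1}$ has energy at most $\Psi(S_0)+m(M+\pi)^p$. Jensen's inequality gives $\int\Psi(a)\ge\Psi(S_0)$, so
$$\int\|u\|_q^q=\int\Psi(v)\le CmM^p.$$
At every time, $\|\Omega\|_q\le\|w\|_q\le2\|u\|_q$. Hence $\|\Omega\|_q\le Cm^{1/q}\Lambda$. By (10), $\|w(t)\|_q\le Cm^{1/q}\Lambda$ at every time.

*The size of $\lambda$.* Hölder's inequality gives
$$\lambda\operatorname{tr}v=\langle u-w,v\rangle\ge(\|u\|_q-\|w\|_q)\|u\|_q^{q-1}.$$
Also $\|u\|_q\ge|\lambda|m^{1/q}-\|w\|_q$ and $\Lambda^{q-1}=M$. For a large constant $C_1$, therefore, $|\lambda|>C_1\Lambda$ implies $\operatorname{sign}(\lambda)\operatorname{tr}v>mM$.

By Lemma B.3, $\operatorname{tr}v=-\sum a_i$ is a fixed nonincreasing function of $\lambda$. If $\lambda>C_1\Lambda$ on a set of positive measure, it follows that $\operatorname{tr}v>mM$ almost everywhere. This contradicts $|\int\operatorname{tr}v|=|\log\det B|\le mM$. The negative case is symmetric, so $|\lambda|\le C_1\Lambda$.

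*The eigenvalues.* Let $w(0)x_0=\mu x_0$ over $\mathbb C$, and put $x=G^\top x_0$. Then $\dot x=v^\top x$ and $ux=\nu x$, where $\nu=\mu+\lambda(t)$. Since $v^\top u=|u|^q$ and $q\ge2$, Jensen's inequality gives
$$\nu\,x^*v^\top x=x^*|u|^qx\ge|\nu|^q|x|^2.$$
Thus $\frac d{dt}\log|x|$ has the sign of $\operatorname{Re}\nu$ and modulus at least $|\operatorname{Re}\nu|^{q-1}$. If $|\operatorname{Re}\mu|>(C_1+1)\Lambda$, this rate has a fixed sign and modulus above $M$. That contradicts $\|B^{\pm1}\|_\infty\le e^M$. Also $|\operatorname{Im}\mu|\le\|\kappa\|_\infty$. We conclude that $\|\Omega+\lambda I\|_\infty\le C_2\Lambda$ for some $C_2\ge1$.

*The clipped part.* Define $R$ by $R^{p-1}=2C_2\Lambda$. If $\sigma_i(v)>R$, then $\sigma_i(u)>2C_2\Lambda$, and so $\sigma_i(u)\le2\sigma_i(N)$. Take $s=q+2q/(p-1)$. Using (10), $\|\kappa\|_\infty\le2\pi$ and $\|\kappa\|_q^q\le\Psi(v)\le E'$, we obtain
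$$\sum_{\sigma_i(v)>R}\sigma_i(v)^p\le C\Lambda^{q-s}\|N\|_s^s\le CM^{-2q}E'.$$
The left side bounds both $\|v^\sharp\|_p^p$ and $\|J(v)-J(v^\flat)\|_q^q$. As $q\ge p$, the first two claims follow.

*The commutator.* Apply (3) to $X=u$, $Y=u^\top$ and $f(x)=\min(|x|,R^{p-1})^q$. The left side is $2\|\Gamma(v^\flat)\|_2^2$. With $\bar x=\min(|x|,R^{p-1})^{q-1}$, we have
$$|f(x)-f(y)|\le q\max(\bar x,\bar y)|x-y|,\qquad(x_i-y_j)\langle\xi_i,\eta_j\rangle=2\langle\xi_i,\widetilde\kappa\eta_j\rangle.$$
Each of the lists $(\bar x_i)$ and $(\bar y_j)$ contains the singular values of $v^\flat$ twice. Hence
$$\|\Gamma(v^\flat)\|_2^2\le C\sum_{i,j}(\bar x_i^2+\bar y_j^2)\langle\xi_i,\widetilde\kappa\eta_j\rangle^2\le C\|\kappa\|_\infty^2\|v^\flat\|_2^2\le CR^{2-p}E'.\qquad∎$$

**Lemma B.6 (One bounded step).** *There is $c_0\in(0,1/100]$ with the following property. Suppose a path on $[0,h]$ has velocity $v^\flat$ with $\|v^\flat\|_\infty\le R$, $\|\Gamma(v^\flat)\|_2\le\chi$ and $hR\le c_0$. Its endpoint is $e^{hY}$ with $\|Y\|_\infty\le2R$. Write $\operatorname{avg}$ for the time average, and put $\beta=\operatorname{avg}\mathcal B(v^\flat,Y)$. Then*
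$$\Psi(Y)+\beta/2\le\operatorname{avg}\Psi(v^\flat)+Ch^2R^{2-p}\chi^2,\qquad\|\Gamma(Y)\|_2\le\chi+CR^{p/2}\sqrt\beta.$$

*Proof.* The power series for the logarithm gives $Y$. Put $z=v^\flat-Y$ and $\zeta^2=\operatorname{avg}\|z\|_2^2$. By (4), $\zeta^2\le CR^{2-p}\beta$, and the second claim follows.

Call the path $G^\flat$. Let $F=G^\flat e^{-tY}$ and $\hat z=e^{tY}ze^{-tY}$. Then $\dot F=F\hat z$ and $F(0)=F(h)=I$. Consequently $\|F-I\|_2\le Ch\zeta$, and
$$\|\operatorname{avg}\hat z\|_1=\|\operatorname{avg}(F-I)\hat z\|_1\le Ch\zeta^2.$$
Differentiating in $t$ shows that
$$\|e^{tY^\top}J(Y)e^{-tY^\top}-J(Y)\|_2\le Ch\|\Gamma(Y)\|_2\qquad(|t|\le h).\tag{11}$$
These two estimates give
$$|\langle J(Y),\operatorname{avg}z\rangle|\le ChR^{p-1}\zeta^2+Ch\|\Gamma(Y)\|_2\zeta\le ChR\beta+Ch\chi R^{1-p/2}\sqrt\beta.$$
For small $c_0$, $p$ times the right side is at most $\beta/2+Ch^2R^{2-p}\chi^2$. Insert this in the identity
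$$\operatorname{avg}\Psi(v^\flat)=\Psi(Y)+p\langle J(Y),\operatorname{avg}z\rangle+\beta.\qquad∎$$

*Proof of Theorem 2.5.* Put $h=1/K$, $\varepsilon=h^{2p-2}$, $R=c_0K$ and $M=R/C_*$. Note that $h^2\le h^p\le\varepsilon$. By Theorem 2.2 and monotonicity, it suffices to prove $\rho_{4K}(p)\le1+C\varepsilon$ when $K\ge20$ and $M\ge1$.

**Discretization.** Factor $A=ge^\Theta$ by Lemma B.4. Then
$$E_H(g)\le(1+C\varepsilon)E,\qquad r\le Ch^pE,\qquad\|\Theta\|_p\le ChL.$$
Take a minimizer to $g$ in $H$, and apply Lemma B.5. We may then use Lemma B.6 with $\chi^2=CR^{2-p}E$.

Divide $[0,1]$ into $K$ equal intervals. By (2), the increment over each has the form $Te^{hX}$. Here $X=\bar a\oplus Y$ with $\bar a=\operatorname{avg}a$, and $T$ is the endpoint of a path in $\mathrm{GL}^+(n)$ of length at most $Ch^3L$. Lemma B.6, Jensen's inequality and constancy of speed give
$$\Psi(X)+\beta/2\le(1+C\varepsilon)E.\tag{12}$$

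**Adding a share of the rotation.** We claim that
$$\|\log(e^{hX}e^{h\Theta})\|_p\le(1+C\varepsilon)hL.\tag{13}$$
For complex $|\tau|\le1/10$, apply Lemma B.2 with $S=h\bar a\oplus0$ and $I+Z=e^{0\oplus hY}e^{\tau\Theta}$. It shows that $\varphi(\tau)=\log(e^{hX}e^{\tau\Theta})$ is holomorphic and that $\|\varphi(\tau)\|_p\le ChL$. Let $V=\varphi'(0)$. Cauchy's estimates give
$$\|V\|_p\le ChL,\qquad\|\varphi(h)-h(X+V)\|_p\le Ch^3L.$$
By (F1), $\Psi(X+V)\le\Psi(X)+p\langle J(X),V\rangle+Ch^pE$. In view of (12), claim (13) will follow from
$$p\langle J(X),V\rangle\le\beta/2+C\varepsilon E.\tag{14}$$

Differentiating $e^{\varphi(\tau)}=e^{hX}e^{\tau\Theta}$ at zero gives
$$\int_0^1e^{-shX}Ve^{shX}\,ds=\Theta.$$
Thus $V_{ii}=\Theta_{ii}=0$ for $i\le r$. Let $V_0$ and $\Theta_0$ be the lower right blocks. Then $\langle J(X),V\rangle=\langle J(Y),V_0\rangle$ and $\int_0^1e^{-shY}V_0e^{shY}ds=\Theta_0$. Since $h\|Y\|_\infty\le2c_0$, we get $\|V_0\|_2\le2\|\Theta_0\|_2\le C\sqrt r$. Now (11), Lemma B.6 and $hR^{p/2}\le1$ give
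$$p\langle J(Y),V_0-\Theta_0\rangle\le C(h\chi+\sqrt\beta)\sqrt r\le\beta/4+C\varepsilon E.$$

Next, for any $Z$,
$$0\le\mathcal B(v^\flat+Z,Y)=\mathcal B(v^\flat+Z,v^\flat)+\mathcal B(v^\flat,Y)+p\langle J(v^\flat)-J(Y),Z\rangle.$$
Take $Z=4\Theta_0$, apply (F1) and average:
$$p\langle J(Y),\Theta_0\rangle\le\beta/4+Cr+p\operatorname{avg}\langle J(v^\flat),\Theta_0\rangle.$$
Because $\Theta_0$ is skew-symmetric, Lemmas B.3 and B.5 give
$$\langle J(v^\flat),\Theta_0\rangle\le\langle\kappa,\Theta_0\rangle+\|J(v)-J(v^\flat)\|_q\|\Theta_0\|_p\le Cr+Ch^3E.$$
Since $r\le C\varepsilon E$, these bounds prove (14), and hence (13).

**Assembling the path.** Index the intervals by $j$. The following product telescopes:
$$A=\prod_{j=1}^Ke^{-(j-1)h\Theta}\big(T_je^{hX_j}e^{h\Theta}\big)e^{(j-1)h\Theta}.$$
Write each $T_j$ in polar form and split its rotation into two halves. By Lemma B.1, this gives three principal logarithms of total norm at most $Ch^3L$. Together with (13), we have expressed $A$ using $4K$ principal logarithms of total norm at most $(1+C\varepsilon)L$.

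It remains to make the logarithms trace free. Each trace is $0$ or $\pm\log\det T_j$, so its modulus is at most $Cn^{1/q}h^3L$. Subtracting the scalar part of a logarithm keeps it principal and changes its norm by at most $Ch^3L$. The traces sum to zero, so the product is still $A$. Hence $\widehat d_p^{(4K)}(I,A)\le(1+C\varepsilon)L$. ∎

### B.6 Proof of Third-Order Accuracy

*Proof of Proposition 2.6.* Take a minimizer of length $L\le c$, and put $X(t)=\log\gamma(t)$. Then $\|X\|_\infty\le2L$ and, with an absolute constant in $\|\cdot\|_p$,
$$\dot X=\frac{\operatorname{ad}_X}{1-e^{-\operatorname{ad}_X}}\,v=e^{X/2}ve^{-X/2}+O(L^3).$$
For $t>0$, write $X/\|X\|_p=U\sigma V^\top$. The gradient of the norm at $X$ is $J_1J_2$, where $J_1=U\sigma^{(p-1)/2}$ and $J_2=\sigma^{(p-1)/2}V^\top$. Both have unit norm in $\|\cdot\|_{2q}$. By Hölder's inequality,
$$\tfrac d{dt}\|X\|_p\le L\,\|e^{X^\top/2}J_1\|_{2q}\,\|J_2e^{-X^\top/2}\|_{2q}+CL^3.$$
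Put $\alpha=\|X\|_p\operatorname{tr}(\sigma^{p+1}U^\top V)$. The squares of the two norms on the right have first-order terms $\alpha$ and $-\alpha$. By (F2) with $s=2q$ and convexity, these squares are at most $1\pm\alpha+CqL^2$. The product of the norms is therefore at most $1+CqL^2$. Integration gives $D\le L+CqL^3$.

For optimality, fix an invertible, trace-free, nonnormal matrix $X$, and let $Z=\Gamma(X)\ne0$. Put $\psi(t)=t(1-t)$. The path $e^{\tau tX}e^{-\delta\tau^2\psi(t)Z}$ lies in $\mathrm{SL}(n)$ and ends at $e^{\tau X}$. Its velocity is
$$\tau\big(X-\delta\tau\psi'Z-\delta\tau^2\psi[X,Z]+O(\tau^4)\big).$$
The function $\Psi$ is smooth near $X$, and $\langle J(X),[X,Z]\rangle=\|Z\|_2^2$. Since $\int\psi'=0$ and $\int\psi=1/6$, the energy of this path is
$$\tau^p\Big(\Psi(X)-\tfrac p6\delta\tau^2\|Z\|_2^2+O(\delta^2\tau^2+\tau^4)\Big).$$
Fix a sufficiently small $\delta>0$. Then $d_p(I,e^{\tau X})\le\tau\|X\|_p-c'\tau^3$ for some $c'>0$ and all small $\tau>0$, whereas $D(I,e^{\tau X})=\tau\|X\|_p$. ∎
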